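# Subquadratic reconstruction of bounded-degree networks from unknown noisy asynchronous dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing a network from a time series means finding, for each of its $N$ nodes, the nodes that influence it. When the form of this influence is unknown, the standard method compares all sets of $\Delta$ possible inputs, at a cost of order $N^{\Delta+1}$. Here we show that even the inspection of all pairs can be avoided. We consider any time-homogeneous, finite-state Markov dynamics in continuous time, in which nodes change state one at a time, on a directed network of bounded degree. We assume that the rates of the allowed transitions lie between two positive constants, and that each edge has an effect of at least constant size. The local rules are otherwise arbitrary and unknown. From $O(\log N)$ snapshots of one trajectory, taken at a sufficiently small constant spacing from any initial state, our algorithm recovers the network exactly, with high probability, in time $O(N^{2\omega/3+\varepsilon})$. Here $\omega$ is the matrix multiplication exponent, so that $O(N^{1.582})$ suffices for every fixed degree. The algorithm first finds a sparse graph from two pairwise statistics, which can vanish on true edges. It then lets every node search repeatedly among its neighbors and their neighbors, up to a fixed distance. We prove that each round of this search at least halves the number of incorrectly reconstructed nodes. No conjecture is used, and neither reversibility nor mixing is assumed.

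## I. Introduction

The interactions in a regulatory, neural or social system are often observed only through the changing states of its elements. Recovering them at scale meets two computational obstacles.

The first is that a sparse network has $O(N)$ edges hidden among order $N^2$ pairs. Peixoto [1] proposed to overcome this, for general generative models, by finding candidate edges with the second-neighbor search NNDescent [2]. The method is very fast in experiments. Its analysis, however, relies on a conjectured running time for NNDescent [3], and assumes that the number of outer iterations does not grow with $N$.

The second obstacle is that an edge need not be visible at the level of pairs. A node that follows the parity of several inputs can be uncorrelated with each of them. With independent samples, or with synchronous updates, reconstruction then contains the sparse noisy parity problem, which is believed to require time $N^{\Omega(\Delta)}$ for $\Delta$ inputs [4].

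Asynchronous dynamics can remove this second obstacle in particular models. Bresler, Gamarnik and Shah [5] learned pairwise models from Glauber dynamics in time $\widetilde O(N^2)$. Gaitonde, Moitra and Mossel [6] obtained the same complexity for Markov random fields of any fixed order. Both results require observing the updates that leave the state unchanged. The latter authors removed this requirement for Ising models under a class of reversible dynamics [7]. Recent work also treats Gaussian Glauber dynamics [8] and nonstationary Hawkes processes [9].

All these methods use the form of the update rule. Systems with arbitrary local rules are known as continuous-time Bayesian networks, and can be learned by enumerating parent sets [10]. To our knowledge, no algorithm for this general class was known whose exponent in $N$ is independent of the degree.

In this work we remove both obstacles for the whole class, provided that the degrees are bounded, the allowed transitions have rates bounded above and below, and the edges have non-negligible strength. Only snapshots at a small constant spacing are needed.

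We test whether the transitions of two nodes commute. The use of short closed sequences of transitions, arranged so that the signal is a square, comes from Refs. [6, 7]. For general dynamics such tests can vanish identically on a true edge. Our main structural result limits this cancellation: if the detected graph is incomplete, then almost all the affected nodes have their missing parents within a bounded distance in that graph. A neighbor search in the spirit of Refs. [1, 2] therefore completes the reconstruction in $O(\log N)$ rounds.

Section II defines the problem and the exhaustive baseline. Section III presents and analyzes the algorithm. Section IV gives examples, and Sec. V concludes. Two technical lemmas are proved in the appendices.

## II. Reconstruction scenario and the exhaustive search baseline

Each node $v\in V=\{1,\dots,N\}$ has a state $x_v$ in a set $\Sigma$ of size $q\ge2$, which contains a reference state $0$. The allowed *moves* $e=(e^-,e^+)$, with $e^-\ne e^+$, form a strongly connected digraph $\mathcal E$ on $\Sigma$.

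Node $v$ has an unknown set of parents $\mathrm{pa}(v)\subseteq V\setminus\{v\}$, and we call $F_v=\{v\}\cup\mathrm{pa}(v)$ its *family*. When $x_v=e^-$, the node jumps to $e^+$ at a rate $r_{v,e}(x)$, which is an unknown function of the states of its parents. This defines a continuous-time Markov chain $X(t)$. We assume the following.

1. **Bounded degree.** The undirected graph $G$ that joins each node to its parents has maximum degree at most $\Delta$.
2. **Bounded rates.** $a\le r_{v,e}(x)\le1$ for all $v$, $x$ and $e\in\mathcal E$, where $a>0$.
3. **Relevant edges.** For each $u\in\mathrm{pa}(v)$ there are a move $e$ and configurations $x,x'$, differing only at $u$, with $|r_{v,e}(x)-r_{v,e}(x')|\ge\alpha>0$.

The data are the snapshots $X(0),X(h),\dots,X(Mh)$, with $X(0)$ arbitrary. The task is to find every parent set.

The parameters $\Sigma,\mathcal E,\Delta,a,\alpha$ are known and fixed. Constants in the error terms $O(h)$, $O(\delta)$ and $O(\tau)$ below depend only on them. Constants in running times and in the number of snapshots may also depend on $h$ and $\varepsilon$. Time counts arithmetic operations, and "with high probability" means with probability $1-O(N^{-2})$.

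We first observe that every local configuration is visited often, however slowly the chain mixes.

**Lemma 1.** *There is a constant $p>0$ such that $\Pr[X_S(t)=\sigma\mid X(0)=x]\ge p$ for all $x$, all $t\in[1,2]$, all $S\subseteq V$ with $|S|\le2(\Delta+1)^2$, and all $\sigma\in\Sigma^S$. The same lower bound holds for the probability of $\sigma$ under the stationary distribution $\mu$.*

*Proof.* Give each pair $(v,e)$ a Poisson clock of rate one, whose rings carry independent uniform marks in $[0,1]$. At a ring, perform the move if $x_v=e^-$ and the mark is at most $r_{v,e}(x)$.

For $v\in S$, choose a path of fewer than $q$ moves from $x_v$ to $\sigma_v$. With probability at least $\exp(-2q^2)a^q/q!$, the rings at $v$ up to time $t$ are exactly these moves, in order, with marks at most $a$. These events are independent for different $v$, and together they force $X_S(t)=\sigma$. Averaging over $x\sim\mu$ gives the last claim. ∎

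We divide the data into windows starting at the times $t_b=bh\lceil1/h\rceil$, for $b=1,\dots,T$, where $h\le 1$ and $T=O(\log N)$. We will repeatedly use the following consequence of Azuma's inequality and the union bound. Suppose that $Y_b$ is bounded by a constant and determined by the trajectory up to $t_{b+1}$. If $T/\log N$ is a large enough constant, then with high probability

$$
\Big|\frac1T\sum_b\big(Y_b-\mathbb E[Y_b\mid X(t),\,t\le t_b]\big)\Big|\tag{1}
$$

is below any prescribed positive constant, simultaneously for any fixed collection of $N^{O(1)}$ such sequences. In particular, Lemma 1 gives the following with high probability.

**(Coverage)** Every configuration of every set of at most $2(\Delta+1)^2$ nodes occurs at a fraction at least $p/2$ of the times $t_b$.

A candidate parent set can now be scored by least squares. For a node $v$, define $Y_e\in\mathbb R^T$ by

$$
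Y_e(b)=h^{-1}\mathbf 1\{X_v(t_b)=e^-,\ X_v(t_b+h)=e^+\}.
$$

Give $\mathbb R^T$ the norm $\|y\|_2^2=T^{-1}\sum_by(b)^2$. Let $\Pi_S$ be the orthogonal projection that averages over windows with the same value of $X_{S\cup\{v\}}(t_b)$. For $S\subseteq V\setminus\{v\}$ with $|S|\le\Delta$, set

$$
Q_v(S)=\sum_e\|\Pi_SY_e\|_2^2-\nu|S|,\qquad \nu=\frac{p\alpha^2}{16\Delta}.\tag{2}
$$

One score takes time $O(\log N)$ to evaluate.

**Lemma 2.** *If $h$ is small enough and $T/\log N$ is large enough, then with high probability $\mathrm{pa}(v)$ is the unique maximizer of $Q_v$, for every $v$.*

*Proof.* Write $\lambda_{v,e}(x)=\mathbf 1\{x_v=e^-\}r_{v,e}(x)$, and let $\lambda_e\in\mathbb R^T$ have entries $\lambda_{v,e}(X(t_b))$. The clocks of $F_v$ ring at least twice within time $h$ with probability $O(h^2)$. Hence the conditional mean of $Y_e(b)$ is $\lambda_e(b)+O(h)$.

Apply Eq. (1), with accuracy $h$, to $Y_e(b)\mathbf 1\{X_{S\cup\{v\}}(t_b)=\sigma\}$ for all $v,e,S,\sigma$. By coverage, every entry of $\Pi_SY_e-\Pi_S\lambda_e$ is $O(h)$. Therefore

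$$
Q_v(S)=\sum_e\|\lambda_e\|_2^2-\sum_e\|\lambda_e-\Pi_S\lambda_e\|_2^2-\nu|S|+O(h).
$$

The second sum vanishes if $S\supseteq\mathrm{pa}(v)$. If $S$ omits a parent $u$, there are two configurations of $S\cup F_v$, differing only at $u$, on which some $\lambda_{v,e}$ differs by at least $\alpha$. The projection takes the same value on both, so the second sum is at least $(p/2)(\alpha/2)^2=2\Delta\nu$. Thus $Q_v(\mathrm{pa}(v))-Q_v(S)\ge\nu-O(h)>0$ for every $S\ne\mathrm{pa}(v)$. ∎

Maximizing every $Q_v$ exhaustively takes time $O(N^{\Delta+1}\log N)$. This is our baseline.

Its number of snapshots is optimal up to a constant whenever the parameters allow edges at all. Indeed, the data take only $q^{N(M+1)}$ values, whereas there are $\exp(\Omega(N\log N))$ matchings on $N$ nodes.

## III. Subquadratic reconstruction

Our algorithm uses two pair statistics $s_1(u,v)$ and $s_2(u,v)$, defined in Sec. III A. The pairs on which one of them is large form a *seed graph*. Each node then keeps the best parent set it has seen, and looks for a better one nearby. Two nodes that select each other are linked for the next round.

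---

**Algorithm 1.** Seeded neighbor descent

**Input:** snapshots, threshold $\theta$, radius $R$.
**Output:** parent sets $\widehat S_v$.

1. Let $K_0$ be the undirected graph of all pairs $u\ne v$ with $s_1(u,v)\ge\theta$ or $s_2(u,v)\ge\theta$. List these pairs using Lemma 9.
2. Set $\widehat S_v\leftarrow\emptyset$ for all $v$.
3. Repeat $\lfloor\log_2N\rfloor+1$ times:
   - Set $K\leftarrow K_0\cup\{\{u,v\}:u\in\widehat S_v\text{ and }v\in\widehat S_u\}$.
   - For each $v$, consider $\widehat S_v$ and all sets of at most $\Delta$ other nodes within distance $R$ of $v$ in $K$. Replace $\widehat S_v$ by the one with the largest score $Q_v$.

---

**Theorem 3.** *Fix $\Sigma,\mathcal E,\Delta,a,\alpha$ and $\varepsilon>0$. There is $h_0>0$ such that, for every fixed $h\in(0,h_0]$, the constants of Algorithm 1 can be chosen with the following property. For every dynamics satisfying assumptions 1–3 and every initial configuration, the algorithm recovers all parent sets with high probability, from $M=O(\log N)$ snapshots, in time*

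$$
O(N^{2\omega/3+\varepsilon}).
$$

The bound $\omega<2.372$ [11] gives time $O(N^{1.582})$. The recently announced bound $\omega\le9/4$ [12] gives $O(N^{3/2+\varepsilon})$.

### A. Pair statistics

Operators act on functions $g:\Sigma^V\to\mathbb R$. We use the supremum norm and its induced operator norm, and identify a function with multiplication by that function. Let $x^{v\to s}$ denote $x$ with its $v$th coordinate replaced by $s$. Define

$$
\begin{aligned}
(A_{v,e}g)(x)&=\lambda_{v,e}(x)\,g(x^{v\to e^+}),\\
(\nabla_{v,e}g)(x)&=g(x^{v\to e^+})-g(x^{v\to e^-}).
\end{aligned}
$$

Put $\ell_{v,e}=\log r_{v,e}$, $\Lambda_v=\sum_e\lambda_{v,e}$ and $\Lambda=\sum_v\Lambda_v$. The generator of the chain is

$$
L=\sum_{v,e}A_{v,e}-\Lambda=\sum_{v,e}\lambda_{v,e}\nabla_{v,e}.\tag{3}
$$

Each $A_{v,e}$ has norm at most one. A product of these operators, read from left to right, performs a sequence of moves and weights it by the product of their rates.

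Fix $u\ne v$ and moves $f,e$. Let $\Gamma_{fe}$ be the product that takes $u$ from $f^+$ back to $f^-$, and then $v$ from $e^+$ back to $e^-$, along fixed paths of fewer than $q$ moves each. With $[A,B]=AB-BA$, define the functions

$$
\begin{aligned}
\Phi^{(1)}_{uv}&=\sum_{f,e}\big([A_{u,f},A_{v,e}]\,\Gamma_{fe}\big)^2\,\mathbf 1,\\
\Phi^{(2)}_{uv}&=\sum_{f,e}\big([A_{u,f},[A_{v,e},L]]\,\Gamma_{fe}\big)^2\,\mathbf 1.
\end{aligned}\tag{4}
$$

The first compares the two orders in which $u$ and $v$ can move. The second is sensitive to the time spent between moves. Write $\kappa(u,v)=\max_{f,e}\|[A_{u,f},A_{v,e}]\|$.

**Lemma 4.**

*(a) Both functions in Eq. (4) vanish if $u$ and $v$ are at distance at least three in $G$.*

*(b) The function $\Phi^{(1)}_{uv}$ is nonnegative, depends only on $F_u\cup F_v$, and has maximum at least $a^{4q}\kappa(u,v)^2$.*

*(c) Suppose that $\kappa(u,v)\le\delta\le1$, and that $\min\{\kappa(u,w),\kappa(v,w)\}\le\delta$ for all $w\notin\{u,v\}$. Then $\Phi^{(2)}_{uv}=\Psi+O(\delta)$, where $\Psi\ge0$ depends on at most $2(\Delta+1)^2$ nodes and*

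$$
\max\Psi\ge a^{4q}\max_{f,e}\|\nabla_{u,f}\nabla_{v,e}\Lambda\|^2.
$$

*Proof.* (a) If $w$ is neither $v$ nor a neighbor of $v$, then $A_{v,e}$ commutes with $\Lambda_w$ and with every $A_{w,d}$. So $[A_{v,e},L]$ involves only the operators of $v$ and its neighbors. If $u$ is at distance at least three from $v$, then $A_{u,f}$ commutes with all of these.

(b) Both products in $[A_{u,f},A_{v,e}]$ take $(x_u,x_v)$ from $(f^-,e^-)$ to $(f^+,e^+)$, and $\Gamma_{fe}$ takes it back. Hence $[A_{u,f},A_{v,e}]\Gamma_{fe}$ is multiplication by a real function of $x_{F_u\cup F_v}$, and its square is nonnegative. The return path has weight at least $a^{2q}$, which gives the bound.

(c) We suppress the indices of the moves. The Jacobi identity reads

$$
[A_u,[A_v,A_w]]=[[A_u,A_v],A_w]+[A_v,[A_u,A_w]].
$$

If $w\neq v$ and $\kappa(v,w)\le\delta$, the left side has norm at most $2\delta$. This covers $w=u$. If $w\ne u$ and $\kappa(u,w)\le\delta$, the right side has norm at most $4\delta$. This covers $w=v$. By hypothesis, one of these cases applies to every $w$, and at most $\Delta+1$ nodes $w$ contribute.

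Next, $[A_v,\Lambda]=(\nabla_v\Lambda)A_v$, where $\nabla_v\Lambda$ is bounded by a constant and depends only on nodes within distance two of $v$. Thus

$$
[A_u,[A_v,\Lambda]]=(\nabla_u\nabla_v\Lambda)A_uA_v+(\nabla_v\Lambda)[A_u,A_v].
$$

By Eq. (3),

$$
[A_u,[A_v,L]]=-(\nabla_u\nabla_v\Lambda)A_uA_v+O(\delta).
$$

The operator $A_{u,f}A_{v,e}\Gamma_{fe}$ is multiplication by a function that lies in $[a^{2q},1]$ when $(x_u,x_v)=(f^-,e^-)$ and vanishes otherwise. Since $\nabla_u\nabla_v\Lambda$ does not depend on $(x_u,x_v)$, the claim holds with

$$
\Psi=\sum_{f,e}\big((\nabla_{u,f}\nabla_{v,e}\Lambda)A_{u,f}A_{v,e}\Gamma_{fe}\big)^2\mathbf 1 .\qquad∎
$$

Although Eq. (4) involves the unknown generator of the entire network, it can be estimated from the snapshots of $u$ and $v$ alone. Put $k=4q+2$, fix an integer $m\ge1$, and let

$$
y_{v,b}=\big(X_v(t_b),X_v(t_b+h),\dots,X_v(t_b+kmh)\big).
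$$

**Lemma 5.** *There is a constant $C_m\ge1$ with the following property. For every $h\le1/(km)$ there are functions $\varphi_1,\varphi_2$, determined by $\Sigma,\mathcal E,m,h$, such that $|\varphi_i|\le C_mh^{-k}$ and, for all $u\ne v$ and all $x$,*

$$
\Big|\mathbb E\big[\varphi_i(y_{u,b},y_{v,b})\mid X(t_b)=x\big]-\Phi^{(i)}_{uv}(x)\Big|\le C_mh^m .
$$

The proof is in Appendix A. Our statistics are

$$
s_i(u,v)=\frac1T\sum_b\varphi_i(y_{u,b},y_{v,b}).
$$

By Eq. (1), with high probability all pairs $u\ne v$ satisfy

$$
\Big|s_i(u,v)-\frac1T\sum_b\Phi^{(i)}_{uv}(X(t_b))\Big|\le2C_mh^m.\tag{5}
$$

To describe what these statistics miss, call a pair $\{u,v\}$ *$\tau$-silent* if, for all moves $f,e$,

$$
\|\nabla_{u,f}\ell_{v,e}-\nabla_{v,e}\ell_{u,f}\|\le\tau
\quad\text{and}\quad
\|\nabla_{u,f}\nabla_{v,e}\Lambda\|\le\tau.\tag{6}
$$

**Lemma 6.** *For each $\tau\in(0,1]$ there is $\theta\in(0,1)$, independent of $m$ and $h$, with the following property. If coverage and Eq. (5) hold, and $2C_mh^m<\theta$, then:*

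*(a) $K_0$ has maximum degree at most $\Delta^2$;*

*(b) $K_0$ contains $\{u,v\}$ whenever $u\in\mathrm{pa}(v)$ and $v\notin\mathrm{pa}(u)$;*

*(c) every pair at distance greater than two in $K_0$ is $\tau$-silent.*

*Proof.* Choose $0<\delta\le\min\{a\alpha/(2q),a^2\tau\}$ so small that the error term in Lemma 4(c) is at most $pa^{4q}\tau^2/4$. Set $\theta=pa^{4q}\delta^2/8$.

Part (a) follows from Lemma 4(a) and Eq. (5). By Lemma 4(b) and coverage, $\kappa(u,v)>\delta$ implies $s_1(u,v)\ge4\theta-\theta$. So $K_0$ contains every pair with $\kappa>\delta$.

In case (b), the rates of $u$ do not depend on $x_v$, and hence

$$
\|[A_{u,f},A_{v,e}]\|\ge a\|\nabla_{u,f}r_{v,e}\|.
$$

Join the two states of $u$ in assumption 3 by fewer than $q$ moves. One of these moves gives $\kappa(u,v)\ge a\alpha/q>\delta$.

For (c), a pair at distance greater than two in $K_0$ satisfies the hypothesis of Lemma 4(c). The weights of $A_{u,f}A_{v,e}$ and $A_{v,e}A_{u,f}$ are at least $a^2$ and differ by at most $\delta$. The logarithm of their ratio is $\nabla_{u,f}\ell_{v,e}-\nabla_{v,e}\ell_{u,f}$, which therefore has norm at most $\delta/a^2\le\tau$.

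If the second inequality in Eq. (6) failed, then Lemma 4(c) and coverage would give $s_2(u,v)\ge pa^{4q}\tau^2/4-\theta\ge\theta$. The pair would then belong to $K_0$, a contradiction. ∎

### B. Silent edges

True edges can be exactly silent. Take three spins $x_v=\pm1$ with symmetric couplings $W$, each flipping at a rate proportional to $\exp(-x_v\sum_uW_{uv}x_u)$, with a common prefactor. Up to an additive constant, $\ell_{v,e}=\frac12\nabla_{v,e}\sum_{i<j}W_{ij}x_ix_j$. So the first expression in Eq. (6) vanishes for every pair.

If $W_{13}=W_{23}=w$, the coefficient of $x_1x_2$ in the even function $\Lambda$ is proportional to

$$
\sinh^2w-2\sinh W_{12}\cosh w.
$$

For every $w\ne0$, some $W_{12}\ne0$ makes this zero. Both functions in Eq. (4) then vanish on the edge $\{1,2\}$.

In this example, the node responsible for the cancellation links the endpoints of the missing edge. In a large network, the edges responsible for a cancellation could be silent as well. The next theorem controls all such cancellations together. It concerns only the rates, and involves no data.

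**Theorem 7.** *For every $\eta>0$ there are $\tau\in(0,1]$ and $R<\infty$, independent of $N$, with the following property. Let $K$ be any graph on $V$ in which all pairs at distance greater than two are $\tau$-silent. Let $\mathcal B$ be the set of nodes whose family contains two nodes at distance greater than two in $K$. Then at most $\eta|\mathcal B|$ nodes have a parent at distance greater than $R$ in $K$.*

We will compare the stationary process with one in which distant parts of a family are independent. A node with a distant parent contributes a positive symmetrized relative entropy to this comparison. Silence forces the contributions to cancel when they are summed over the network.

*Proof.* All distances are taken in $K$, and may be infinite.

*Step 1: Choice of scale.* Call $v$ *regular* at scale $\rho$ if no two nodes of $F_v$ have distance in $(\rho,2\rho]$. Consider the scales $\rho=2,4,\dots,2^n$, where $n$ will be chosen at the end. Nodes outside $\mathcal B$ are regular at all of them, and any node is irregular at no more than $(\Delta+1)^2$ of them. We can therefore fix a scale $\rho$ at which the set $\mathcal I$ of irregular nodes satisfies

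$$
|\mathcal I|\le(\Delta+1)^2|\mathcal B|/n.\tag{7}
$$

For $S\subseteq V$, join two nodes of $S$ if their distance is at most $\rho$. Call the resulting connected components the *blocks* of $S$, and call $S$ *split* if it has at least two blocks. Two nodes in different blocks form a $\tau$-silent pair.

If $v$ is regular, then being within distance $\rho$ is an equivalence relation on $F_v$. In that case the blocks of any $S\subseteq F_v$ are its nonempty intersections with the blocks of $F_v$.

*Step 2: Independent blocks.* Let $X\sim\mu$. Given $S$, draw an independent full configuration $X^B\sim\mu$ for each block $B$. Let $\widetilde X\in\Sigma^S$ agree with $X^B$ on $B$, and let $B(v)$ denote the block of $v\in S$. For functions $g$ on $\Sigma^S$, define

$$
\begin{aligned}
\mathcal M_S(g)&=\mathbb E\,g(X_S)-\mathbb E\,g(\widetilde X),\\
\mathcal J_{S,v,e}(g)&=\mathbb E\big[\lambda_{v,e}(X)g(X_S)\big]-\mathbb E\big[\lambda_{v,e}(X^{B(v)})g(\widetilde X)\big].
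\end{aligned}
$$

Both have absolute value at most $2\|g\|$, and both vanish unless $S$ is split. For every function $U$ on $\Sigma^S$,

$$
\sum_{v\in S}\sum_e\mathcal J_{S,v,e}(\nabla_{v,e}U)=0.\tag{8}
$$

Indeed, the first terms sum to $\mathbb E_\mu LU=0$. For the second terms, fix a block $B$ and condition on the other copies. Then $U$ becomes a function $U'$ of $x_B$, and the sum over $v\in B$ is $\mathbb E_\mu LU'=0$.

*Step 3: A quantity attached to each node.* We use the Möbius decomposition $g=\sum_{S\subseteq V}g^S$, where

$$
g^S(x)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,g(x_{S'},0_{V\setminus S'}).
$$

The function $g^S$ depends only on $x_S$, vanishes when $x_u=0$ for some $u\in S$, and has norm at most $2^{|S|}\|g\|$. It is identically zero unless $g$ depends on every node of $S$. Also,

$$
(\nabla_{u,f}g)^{S}=\nabla_{u,f}\big(g^{S\cup\{u\}}\big)\qquad\text{for }u\notin S.\tag{9}
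$$

Define

$$
D_v=\sum_{S\ni v}\sum_e\mathcal J_{S,v,e}\big(\ell_{v,e}^{S\setminus\{v\}}\big)-\sum_S\mathcal M_S(\Lambda_v^S).\tag{10}
$$

Only sets $S\subseteq F_v$ contribute, so $|D_v|\le C$ for a constant $C$ independent of $n$, $\rho$ and $\tau$.

Suppose that $v$ is regular. By Step 1, the functionals for $S\subseteq F_v$ are the restrictions of those for $F_v$ to functions of $x_S$. Hence

$$
D_v=\sum_e\mathcal J_{F_v,v,e}(\ell_{v,e})-\mathcal M_{F_v}(\Lambda_v).
$$

Let $B$ be the block of $v$ in $F_v$, and let $\widetilde\mu$ be the law of $\widetilde X$ for $S=F_v$. Write $r_e=r_{v,e}$, $\bar r_e=\mathbb E_\mu[r_e\mid x_B]$ and $I_e=\mathbf 1\{x_v=e^-\}$. Then

$$
D_v=\sum_e\Big(\mathbb E_\mu\big[I_e(r_e\log r_e-r_e)\big]-\mathbb E_{\widetilde\mu}\big[I_e(\bar r_e\log r_e-r_e)\big]\Big).
$$

Since $I_e$ and $\bar r_e$ depend only on $x_B$, and the two laws have the same marginal on $B$,

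$$
\mathbb E_\mu\big[I_e(r_e\log\bar r_e-\bar r_e)\big]=\mathbb E_{\widetilde\mu}\big[I_e(\bar r_e\log\bar r_e-\bar r_e)\big].
$$

With $H(y,z)=y\log(y/z)-y+z$, the last two equations give

$$
D_v=\sum_e\Big(\mathbb E_\mu\big[I_eH(r_e,\bar r_e)\big]+\mathbb E_{\widetilde\mu}\big[I_eH(\bar r_e,r_e)\big]\Big).\tag{11}
$$

We have $H(y,z)\ge(y-z)^2/2$ for $y,z\in(0,1]$. Thus $D_v\ge0$ for every regular $v$.

Suppose in addition that $v$ has a parent $u\notin B$. Changing $x_u$ can change some $r_e$ by $\alpha$, but leaves $\bar r_e$ unchanged. So $|r_e-\bar r_e|\ge\alpha/2$ at some configuration of $F_v$ with $x_v=e^-$. Lemma 1 gives

$$
D_v\ge c:=p\alpha^2/8.\tag{12}
$$

*Step 4: Cancellation.* Sum Eq. (10) over $v$, and group the terms by $S$:

$$
\sum_vD_v=\sum_S\Big[\sum_{v\in S}\sum_e\mathcal J_{S,v,e}\big(\ell_{v,e}^{S\setminus\{v\}}\big)-\mathcal M_S(\Lambda^S)\Big].\tag{13}
$$

A set contributes only if it is split and contained in some family $F_w$. This forces $w\in\mathcal B$, so there are at most $2^{\Delta+1}|\mathcal B|$ such sets. We show that each contributes $O(\tau)$.

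Fix such an $S$, and take $u,v$ in different blocks. The function $\Lambda^S$ is a signed sum of $2^{|S|-2}$ mixed differences of $\Lambda$ in the coordinates $u$ and $v$. Each of these telescopes into at most $q^2$ terms $\nabla_{u,f}\nabla_{v,e}\Lambda$. By Eq. (6), $\mathcal M_S(\Lambda^S)=O(\tau)$.

For the remaining terms, fix a path $\gamma_s$ of fewer than $q$ moves from $0$ to each state $s$, with $\gamma_0$ empty. For $w\in S$, set

$$
U_w(x_S)=\sum_{d\in\gamma_{x_w}}\ell_{w,d}^{S\setminus\{w\}}(x).
$$

For any $u,v$ in different blocks, take the Möbius component on $S\setminus\{u,v\}$ of the first expression in Eq. (6). By Eq. (9),

$$
\nabla_{u,f}\,\ell_{v,e}^{S\setminus\{v\}}=\nabla_{v,e}\,\ell_{u,f}^{S\setminus\{u\}}+O(\tau).
$$

Sum over $f\in\gamma_{x_u}$. The left side telescopes, and $\ell_{v,e}^{S\setminus\{v\}}$ vanishes at $x_u=0$, so

$$
\ell_{v,e}^{S\setminus\{v\}}=\nabla_{v,e}U_u+O(\tau).\tag{14}
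$$

Now sum over $e\in\gamma_{x_v}$. Since $U_u$ vanishes at $x_v=0$, we obtain $U_v=U_u+O(\tau)$.

Two nodes in the same block can be compared through a node in another block. Hence all the $U_w$ are within $O(\tau)$ of a single function $U$. Equation (14) then gives $\ell_{v,e}^{S\setminus\{v\}}=\nabla_{v,e}U+O(\tau)$ for every $v\in S$ and every $e$. By Eq. (8), the $\mathcal J$ terms of $S$ sum to $O(\tau)$. We conclude that

$$
\sum_vD_v\le C'\tau|\mathcal B|,\tag{15}
$$

with $C'$ independent of $n$, $\rho$ and $\tau$.

*Step 5: Counting.* Set $R=2^n\ge\rho$. A regular node with a parent at distance greater than $R$ satisfies Eq. (12). Every other regular node has $D_v\ge0$, and every irregular node has $D_v\ge-C$. By Eqs. (7) and (15), the number of nodes with a parent beyond distance $R$ is at most

$$
|\mathcal I|+\frac{C|\mathcal I|+C'\tau|\mathcal B|}{c}
\le\Big[\Big(1+\frac Cc\Big)\frac{(\Delta+1)^2}{n}+\frac{C'\tau}{c}\Big]|\mathcal B|.
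$$

The bracket is at most $\eta$ when $n$ is large enough and $\tau$ is small enough. ∎

The stationary distribution is only a device in this proof. The observed trajectory need not be close to it.

### C. Algorithmic complexity

From now on, $\tau$ and $R$ are given by Theorem 7 with $\eta=1/(2\Delta+2)$, and $\theta$ is given by Lemma 6.

**Lemma 8.** *Under the conclusions of Lemmas 2 and 6, each round of Algorithm 1 at least halves the number of nodes with $\widehat S_v\ne\mathrm{pa}(v)$. Steps 2 and 3 recover all parent sets in time $O(N\log^2N)$.*

*Proof.* Call $v$ *solved* if $\widehat S_v=\mathrm{pa}(v)$. By Lemma 2, a solved node stays solved, and a node becomes solved once all its parents are within distance $R$ of it in $K$.

Suppose that $v$ and all its parents are solved at the start of a round, and let $u\in\mathrm{pa}(v)$. If $v\in\mathrm{pa}(u)$, the two nodes select each other. Otherwise $\{u,v\}\in K_0$ by Lemma 6(b). In both cases $\{u,v\}\in K$, so $v\notin\mathcal B$.

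Thus, if $z$ nodes are unsolved, then $|\mathcal B|\le(\Delta+1)z$. Since $K\supseteq K_0$, Lemma 6(c) lets us apply Theorem 7. At most $\eta(\Delta+1)z=z/2$ nodes are unsolved after the round, and none remain after $\lfloor\log_2N\rfloor+1$ rounds.

Because only mutual selections create links, $K$ always has degree at most $\Delta^2+\Delta$, even when some selections are wrong. Each round therefore evaluates $O(N)$ scores, at a cost of $O(\log N)$ each. ∎

Computing all pair statistics directly would already give time $O(N^2\log N)$ for every fixed $\Delta$. To go below this, we use the following form of the search for outlier correlations [13, 14], proved in Appendix B.

**Lemma 9.** *Fix $\varrho\in(0,1)$, $\beta\ge2$ and $d\ge1$. Suppose that we are given vectors $\xi_u,\zeta_v\in[-1,1]^n$ for $u,v\in V$, where $n=O(\log N)$. Let $c_{uv}=\langle\xi_u,\zeta_v\rangle/n$. If every row and column of $(c_{uv})$ has at most $d$ entries of absolute value greater than $\varrho^\beta$, then the pairs with $c_{uv}\ge\varrho$ can be listed, with high probability, in time $O(N^{2\omega/3+13/\beta})$.*

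*Proof of Theorem 3.* Set $\beta=\max\{2,\lceil13/\varepsilon\rceil\}$ and $m=\beta k+1$. For each $i\in\{1,2\}$, define vectors indexed by windows $b$ and strings $y\in\Sigma^{km+1}$:

$$
\xi_u(b,y)=\mathbf 1\{y_{u,b}=y\},\qquad
\zeta_v(b,y)=\frac{h^k}{C_m}\,\varphi_i(y,y_{v,b}).
$$

Their entries lie in $[-1,1]$, and

$$
c_{uv}=\frac{h^k}{C_mq^{km+1}}\,s_i(u,v).
$$

The condition $s_i(u,v)\ge\theta$ is therefore $c_{uv}\ge\varrho$, where $\varrho=\theta h^k/(C_mq^{km+1})$.

By Lemma 4(a) and Eq. (5), pairs at distance at least three in $G$ have $|c_{uv}|\le2h^m$. The remaining pairs, including the diagonal, number at most $\Delta^2+1$ in each row and column. Since $\varrho^\beta$ is a constant multiple of $h^{m-1}$, we have $2h^m\le\varrho^\beta$ for small $h$.

Choose $h_0$ so that this inequality, and the conditions on $h$ in Lemmas 2, 5 and 6, hold for all $h\le h_0$. Given $h$, take $T/\log N$ large enough for coverage, Lemma 2 and Eq. (5). Then $M=O(T/h)=O(\log N)$.

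With high probability, Lemma 9 finds $K_0$ in time $O(N^{2\omega/3+\varepsilon})$, and Lemma 8 completes the reconstruction. ∎

## IV. Examples

The following models satisfy our assumptions on networks of bounded degree, after a constant rescaling of time. The algorithm does not need to know which model generated the data. Different nodes may follow different rules with the same allowed moves.

*a. Kinetic spin models.* Suppose that the upward and downward flip rates of spin $v$ lie in $[a,1]$ and have ratio $\exp(2H_v)$, where $H_v$ is a multilinear polynomial in its parent spins. Suppose also that each parent appears in a monomial whose coefficient has magnitude at least $w$.

At some configuration, flipping that parent changes $H_v$ by at least $2w$. It then changes one of the two rates by at least $2aw$, which gives assumption 3. This includes heat-bath and Metropolis dynamics for bounded interactions of any fixed order. It also includes asymmetric couplings, and the example of Sec. III B.

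*b. Noisy asynchronous Boolean networks.* Each node updates at rate one to an arbitrary Boolean function of its parents, and errs with probability $a\in(0,1/2)$. If each function depends on all its inputs, the assumptions hold with $\alpha=1-2a$. Threshold functions and parities are both allowed.

*c. Epidemics with external infection.* SIS dynamics uses a cycle of two states, and SIRS a cycle of three. Take constant positive rates of recovery and loss of immunity. The infection rate may be any function of the parents' states that satisfies assumptions 2 and 3, with the lower bound supplied by an external source. Nonlinear contagion is therefore included.

## V. Conclusion

We have shown that a bounded-degree network with noisy, asynchronous, finite-state Markov dynamics and edges of non-negligible strength can be reconstructed exactly in subquadratic time. Logarithmically many closely spaced snapshots suffice, and the local rules need not be known. The degree affects the constants but not the exponent. Pair statistics can miss edges, but Theorem 7 ensures that a neighbor search recovers them at a geometric rate.

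The result is asymptotic. Our constants, in particular the radius $R$ and the factor multiplying $\log N$ in the number of snapshots, are far too large for direct use. We have not proved the NNDescent conjecture used in Ref. [1], since our search has a larger radius and starts from a seed graph rather than a random one. Hubs, hidden nodes and absorbing dynamics lie outside our assumptions.

Apart from listing the seed graph, the whole algorithm takes time $O(N\log^2N)$. Any improvement to the search in Lemma 9 would therefore carry over to every dynamics in the class.

## Appendix A: Estimating commutators from snapshots

*Proof of Lemma 5.* Constants here may depend on $m$, but not on $h$ or $N$.

Let $Z_{v,s}$ be multiplication by $\mathbf 1\{x_v=s\}$. Since only one node moves at a time,

$$
A_{v,e}=Z_{v,e^-}LZ_{v,e^+}.
$$

Each function in Eq. (4) is therefore a fixed signed sum of a bounded number of words

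$$
W(L)=Z_0LZ_1L\cdots LZ_j\mathbf 1,\qquad j\le k,
$$

where each $Z_i$ is a product, possibly empty, of projections at $u$ and $v$. The bound on $j$ holds because $\Gamma_{fe}$ contains at most $2q-2$ factors $L$, the commutator contains at most three, and their product is squared.

We replace $L$ by the finite difference

$$
L_h=\frac1h\sum_{i=1}^m\frac{(-1)^{i+1}}{i}\big(\mathrm e^{hL}-I\big)^i=\frac1h\sum_{i=0}^mc_i\,\mathrm e^{ihL}.
$$

For integers $0\le i_1,\dots,i_j\le m$, the value at $x$ of

$$
Z_0\mathrm e^{i_1hL}Z_1\cdots\mathrm e^{i_jhL}Z_j\mathbf 1
$$

is the probability, starting from $x$, of an event determined by the states of $u$ and $v$ at the times $0,h,\dots,kmh$. Define $\varphi_1$ and $\varphi_2$ as the corresponding linear combinations of the indicators of these events. They do not depend on the rates, and are bounded by $O(h^{-k})$. It remains to prove that $\|W(L_h)-W(L)\|=O(h^m)$.

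Call a function *local* if its norm and the number of nodes on which it depends are bounded by constants. If $g$ depends on $s$ nodes, then $Lg$ depends on at most $(\Delta+1)s$ nodes, and $\|Lg\|\le2qs\|g\|$. So $L$ and the projections preserve locality.

The operators $\mathrm e^{tL}$ are contractions, and $\sum_ic_i\mathrm e^{iz}=z+O(z^{m+1})$, where $i$ is the summation index. Taylor's theorem thus gives, for local $g$,

$$
\|L_hg-\widetilde Lg\|=O(h^{m+k}),\qquad
\widetilde L=L+\sum_{i=m+1}^{m+k}b_ih^{i-1}L^i,
$$

with constant coefficients $b_i$.

Replace the factors $L_h$ in $W(L_h)$ by $\widetilde L$, one at a time, from right to left. The factor being replaced always acts on a local function. The factors to its left have total norm $O(h^{-(k-1)})$. Hence $\|W(L_h)-W(\widetilde L)\|=O(h^{m+1})$.

Finally, $W(\widetilde L)-W(L)$ is a bounded sum of local functions with coefficients $O(h^m)$. ∎

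## Appendix B: Listing large correlations

Amplification and signed aggregation are due to Valiant [13], and the use of matrix multiplication to form the aggregates is due to Karppa, Kaski and Kohonen [14]. Since there can be order $N$ large entries, we identify them from the bits of their indices, in the manner of compressed matrix multiplication [15].

*Proof of Lemma 9.* Call a pair a *target* if $c_{uv}\ge\varrho$, and *ordinary* if $|c_{uv}|\le\varrho^\beta$. Set

$$
j=\Big\lceil\frac{\log N}{\beta\log(1/\varrho)}\Big\rceil,\qquad
\vartheta=\varrho^j\ge\varrho N^{-1/\beta},\qquad
D=\big\lceil N^{1/3}\vartheta^{-2}\log^2N\big\rceil .
$$

Targets have $c_{uv}^j\ge\vartheta$, and ordinary pairs have $|c_{uv}|^j\le1/N$.

*Amplification.* Draw $D$ independent uniform $j$-tuples of coordinates. Let $\xi'_u,\zeta'_v\in[-1,1]^D$ contain the products of the entries of $\xi_u,\zeta_v$ along these tuples, and put $c'_{uv}=\langle\xi'_u,\zeta'_v\rangle/D$. By Hoeffding's inequality, with high probability all pairs satisfy

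$$
|c'_{uv}-c_{uv}^j|\le4\sqrt{(\log N)/D}.
$$

Condition on this event. For large $N$, targets have $(c'_{uv})^2\ge3\vartheta^2/4$, while ordinary pairs have $(c'_{uv})^2=O(\vartheta^2N^{-1/3}/\log N)$.

*Aggregation.* Assign each row uniformly to one of $B=\lceil N^{2/3}\rceil$ buckets, and give it a random sign $\sigma_u$. Do the same for the columns, with signs $\sigma'_v$, making all choices independently. Discard the trial if a bucket has more than $D$ members, which has probability $o(1)$. For a row bucket $I$ and a column bucket $J$,

$$
\sum_{u\in I,\,v\in J}\sigma_u\sigma'_v(c'_{uv})^2
=\frac1{D^2}\Big\langle\sum_{u\in I}\sigma_u\,\xi'_u\otimes\xi'_u,\ \sum_{v\in J}\sigma'_v\,\zeta'_v\otimes\zeta'_v\Big\rangle.\tag{B1}
$$

Each bucket sum is a product of matrices with dimensions at most $D$. All $B^2$ inner products form one further product, with dimensions at most $D^2$. Since $B\le D^2$ and $\omega\ge2$, the total cost is $D^{2\omega+o(1)}$.

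*Identification.* For each bit position of the row index, compute Eq. (B1) using only the rows whose index has that bit equal to one. Do the same for the columns. For each cell $(I,J)$, declare a bit to be one if its restricted sum exceeds $\vartheta^2/2$ in absolute value. This produces at most one candidate pair per cell, which we check directly in time $O(n)$.

Fix a target. The probability that another non-ordinary pair lies in its cell is at most $2d/B+dN/B^2=o(1)$. The products $\sigma_u\sigma'_v$ are orthonormal over distinct pairs, and the expected number of pairs in the cell is at most $(1+N/B)^2$. The ordinary pairs therefore contribute to each restricted sum a term with second moment $O(\vartheta^4/\log^2N)$.

By Chebyshev's inequality and a union bound over the $O(\log N)$ bits, all these terms are below $\vartheta^2/4$ in absolute value with probability $1-O(1/\log N)$. If this happens and the cell contains no other non-ordinary pair, the target is decoded correctly. A trial thus finds a given target with probability $1-o(1)$, and $O(\log N)$ independent trials find all targets with high probability.

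Using $2\le\omega\le3$, the total time is

$$
(D^{2\omega}+ND+B^2)\,N^{o(1)}\le N^{2\omega/3+12/\beta+o(1)}=O(N^{2\omega/3+13/\beta}).\qquad∎
$$
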